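# Determinantal Sandwiching and the Error of Ensemble Nyström

Claude

*Autonomous unpublished manuscript*

The Nyström method approximates a large kernel matrix from a few of its columns [21]. Kumar, Mohri and Talwalkar [13] proposed to average $p$ such approximations, or *experts*, each built from $l$ uniformly sampled columns. They found that the error levels off after a handful of experts. They left open why this happens, at what level, and whether the remaining error can be removed.

The level would be known if the columns were drawn from a determinantal point process, because the mean of such an expert is a ridge smoother [6, 16]. Determinantal sampling, however, depends on the whole matrix, while uniform sampling ignores it. The couplings known to us need at least order $d\log d$ independent columns to cover a determinantal sample of size $d$ [3, 8]. That loss is too large to identify an error level.

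Our main result is that the two ways of sampling are equivalent to first order unless the matrix is localized. A single determinantal sample with inclusion probabilities at most $d/n$ fits, with high probability, inside a uniform sample of size

$$d+O\big(\sqrt{d\beta\log d}+\beta\log^2 d\big),$$

where $\beta\in[1,d]$ is a kurtosis parameter. This holds for every matrix. When the inclusion probabilities are equal and small, $\beta=o(d/\log^2 d)$ is sufficient for $(1+o(1))d$ columns to do the job, and $\beta=o(d)$ is necessary. Under a pairwise incoherence condition, the determinantal sample also *contains* a uniform sample of size $(1-o(1))d$.

This sandwich compares whole ensembles, realization by realization. Under explicit regularity conditions, we use it to compute the error of Ensemble Nyström for every $p$, including the leading constant. We also give a correction that removes the limiting error to leading order.

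Sect. 1 describes the algorithms. Sect. 2 proves the coupling theorems and their consequences. Sect. 3 verifies the hypotheses for standard kernels and shows that the bounds are close to sharp. Sect. 4 lists what remains open, and Sect. 5 discusses earlier work.

## 1 Algorithms

Throughout, $K\in\mathbb R^{n\times n}$ is symmetric positive semidefinite (SPSD), $\preceq$ is the Loewner order, and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants. We write $q=l/n$.

### 1.1 Uniform Nyström ensembles

For $A\subseteq[n]$, the error of the Nyström approximation based on the columns in $A$ is

$$R_A=R_A(K)=K-K_{:,A}K_{A,A}^+K_{A,:}.$$

If $K=Y^\top Y$, then $R_A=Y^\top(I-P_A)Y$, where $P_A$ projects onto the span of the columns of $Y$ indexed by $A$. Hence

$$0\preceq R_{A'}\preceq R_A\preceq K\qquad\text{for }A\subseteq A'.\tag{1}$$

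Also, $R_A(DKD)=DR_A(K)D$ for every positive diagonal matrix $D$.

Let $S,S_1,\dots,S_p$ be independent uniform subsets of $[n]$ of size $l$. The ensemble and its almost sure limit as $p\to\infty$ are

$$K^{ens}=K-\frac1p\sum_{r=1}^pR_{S_r},\qquad K^\infty=K-\mathbb E R_S .$$

This is the uniform method of [13] with experts of full rank $k=l$. The samples in [13] are disjoint. Taking them independent leaves the mean unchanged and allows $p$ to grow.

### 1.2 Determinantal sampling

For a positive diagonal matrix $\Lambda$, define

$$F_\Lambda=K-K(K+\Lambda)^{-1}K,\qquad H=\Lambda^{-1/2}F_\Lambda\Lambda^{-1/2}.$$

We call $H$ the *marginal kernel* and its diagonal entries the *scores*. For $\Lambda=\lambda I$ they are the ridge leverage scores.

If $K\succ0$ and $0<d<n$, exactly one $\Lambda$ makes all scores equal to $d/n$. Indeed, $u\mapsto\log\det(I+\operatorname{diag}(e^u)K)$ is the log-partition function of a measure that charges every subset of $[n]$. Subtracting $\frac dn\sum_i u_i$ gives a strictly convex and coercive function, whose minimizer yields $\Lambda=\operatorname{diag}(e^{-u})$.

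Replacing $K$ by $\Lambda^{-1/2}K\Lambda^{-1/2}$, we may assume that $\Lambda=I$, so that $F_\Lambda=H=K(I+K)^{-1}$. We do so whenever $\Lambda$ is not displayed. The *determinantal sample* $T$ has the law $\Pr[T=A]=\det K_{A,A}/\det(I+K)$. It is known [6, 12, 16] that

$$\Pr[j\in T]=H_{jj},\qquad \Pr[T\cap J=\emptyset]=\det(I-H_{J,J}),\qquad \mathbb ER_T=H.\tag{2}$$

We measure localization by the *kurtosis*

$$\beta=\max\Big\{1,\ n\max_{\|v\|=1}\|H^{1/2}v\|_4^4\Big\}.$$

The vector $y=H^{1/2}v$ satisfies $\|y\|\le1$ and $y_j^2\le H_{jj}$. Thus $\beta\le d$ whenever $d\ge1$ and all scores are at most $d/n$.

### 1.3 Corrected ensemble

Let $\psi(x)=\frac12\big(\sqrt{x^2+4x}-x\big)$. The corrected ensemble is

$$K^{cor}=K^{ens}+\hat\Lambda^{1/2}\,\psi\big(\hat\Lambda^{-1/2}K^{ens}\hat\Lambda^{-1/2}\big)\,\hat\Lambda^{1/2},\qquad \hat\Lambda=\frac nl\operatorname{diag}(K-K^{ens}).\tag{3}$$

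It uses only $K^{ens}$ and the diagonal of $K$, and it has no tuning parameter. Evaluating it directly requires the eigendecomposition of a matrix of rank at most $pl$.

## 2 Theoretical Analysis

We use two standard concentration bounds. The first is Freedman's inequality [9] in continuous time. The second is the matrix Bernstein inequality [20, Chaps. 6 and 7].

**Theorem 1.** *(a) Let $N_k$ be finitely many counting processes with bounded intensities $r_k$ and no common jumps. Let $f_k\le\rho$ be bounded predictable processes, where $\rho\ge0$. Put $X_t=\sum_k\int_0^tf_k\,(dN_k-r_k\,du)$ and $\langle X\rangle_t=\sum_k\int_0^tf_k^2r_k\,du$. Then*

$$\Pr\big[\exists t:\ X_t\ge x,\ \langle X\rangle_t\le v\big]\le\exp\Big(\frac{-x^2}{2(v+\rho x/3)}\Big).\tag{4}$$

*(b) Let $Y_k$ be independent centered symmetric $n\times n$ matrices with $\|Y_k\|\le\rho$ and $\sum_k\mathbb EY_k^2\preceq V$, and let $v=\|V\|$. Then $\Pr[\|\sum_kY_k\|\ge x]$ is at most $2n$ times the right side of (4). For $x\ge\sqrt v+\rho/3$, the factor $2n$ may be replaced by $8\operatorname{tr}(V)/v$.*

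We will need (a) with $\rho=0$. This case is covered by the usual exponential supermartingale, since $e^{\lambda f}-1-\lambda f\le\lambda^2f^2/2$ for $f\le0\le\lambda$.

For weights $w\in(0,\infty)^n$, define

$$\nu_w(A)=\frac{\det K_{A,A}\prod_{j\in A}w_j}{\det(I+\operatorname{diag}(w)K)},\qquad G(w)=K^{1/2}\big(I+K^{1/2}\operatorname{diag}(w)K^{1/2}\big)^{-1}K^{1/2}.$$

Under $\nu_w$, index $j$ is included with probability $w_jG_{jj}$. The matrix $G(w)$ is the conditional covariance of an $N(0,K)$ vector whose coordinates are observed with independent Gaussian noise of variances $1/w_j$. It decreases in $w$ and equals $H$ when all weights are 1. If all weights are at least $s\in(0,1]$, then $G(w)\preceq H/s$.

Increasing $w_j$ by $h$ has the effect

$$G\to G-\frac{h}{1+hG_{jj}}\,Ge_je_j^\top G,\qquad \nu(A)\to\nu(A)\Big[1+\frac{h}{1+hG_{jj}}\Big(\frac{1_{j\in A}}{w_j}-G_{jj}\Big)\Big].\tag{5}$$

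The first formula is Sherman–Morrison. The second holds because the normalizing determinant is multiplied by $1+hG_{jj}$.

**Lemma 1.** *(a) If $0\preceq G\preceq H/s$, then $\sum_kG_{ik}^4\le(\beta/n)\,G_{ii}^2/s^2$ for every $i$.*

*(b) Suppose that $H_{ii}\le2q$ and $|H_{ij}|\le\mu q$ for all $i\ne j$, where $\mu\ge q+1/l$. Then $\beta\le10\mu l$.*

*Proof.* (a) Write $G=H^{1/2}MH^{1/2}$ with $0\preceq M\preceq I/s$. Then $Ge_i=H^{1/2}v$ for $v=MH^{1/2}e_i$, and $\|v\|^2\le G_{ii}/s$.

(b) Let $y=H^{1/2}v$ with $\|v\|=1$, and let $J=\{k:y_k^2>2\mu q\}$. Then

$$2\mu q|J|\le\sum_{k\in J}y_k^2\le\|H_{J,J}\|\le2q+\mu q|J|.$$

Hence $\sum_{k\in J}y_k^2\le4q$, and $\|y\|_4^4\le2\mu q+8q^2\le10\mu q$. ∎

### 2.1 Covering a determinantal sample

**Theorem 2.** *Let $d\ge1$, $0<\delta\le1/2$ and $L=\log(4d/\delta)$. Suppose that all scores are at most $d/n$ and that*

$$n\ge l\ge d+C\big(\sqrt{d\beta L}+\beta L^2\big).$$

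*Then $S$ and $T$ can be coupled so that $T\subseteq S$ with probability at least $1-\delta$.*

The proof drives all weights towards zero and compensates by raising the weights of uniformly chosen indices. The compensation is exact in expectation, and at the end almost all the mass of $\nu_w$ lies on subsets of the chosen indices.

*Proof.* Let $q_0=d/n$, $\theta=\beta/d\le1$ and $a=40\theta L$. Time $t$ runs from $0$ to $t_1=1-e^{-L}$, and $s=1-t$. Let $N_1,\dots,N_n$ be independent Poisson processes with the common intensity

$$b(t)=q_0\big(1+\sqrt{a/s}\big)^2.$$

*The weight process.* Start with all weights equal to 1. Index $j$ is *active* until the first time $\tau_j$ at which $G_{jj}$ reaches $b$. While it is active, $w_j$ decreases at unit speed, and at each arrival of $N_j$ it increases by $1/(b-G_{jj})$. From time $\tau_j$ on, $w_j$ is constant.

Almost surely there are finitely many arrivals, and none occurs at a time when the flow reaches a threshold. So the process is well defined. All weights remain at least $s$. Since $G_{jj}$ jumps only downward, it equals $b$ at time $\tau_j$.

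For $h=1/(b-G_{jj})$ we have $h/(1+hG_{jj})=1/b$. Thus (5) gives

$$dG=-\sum_{k\text{ active}}Ge_ke_k^\top G\Big(\frac{dN_k}{b}-dt\Big),\qquad d\nu(A)=\nu(A)\sum_{k\text{ active}}\Big(\frac{1_{k\in A}}{w_k}-G_{kk}\Big)\Big(\frac{dN_k}{b}-dt\Big).$$

The integrands are evaluated at left limits and are bounded, so $G$ and $\nu$ are martingales. At time $t_1$, draw $T$ from $\nu_{w(t_1)}$. Its unconditional law is exactly the determinantal law.

*Indices rarely become inactive.* Fix $j$ and let $X_t=G_{jj}(t\wedge\tau_j)-H_{jj}$. All jumps of $X$ are nonpositive. By Lemma 1(a), and because $b$ increases,

$$\langle X\rangle_t\le\int_0^t\frac{\theta q_0\,b(u)}{(1-u)^2}\,du\le\frac{\theta q_0\,b(t)}{s}.$$

Consider the times with $2^{-i-1}\le s\le2^{-i}$, and let $b_i=q_0(1+\sqrt{a2^i})^2$. At these times $b_i\le b\le2b_i$. If $\tau_j$ is such a time, then

$$X_{\tau_j}\ge b_i-q_0\ge\sqrt{q_0b_i\,a2^i},\qquad\langle X\rangle_{\tau_j}\le4\theta q_0b_i2^i.$$

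By Theorem 1(a) with $\rho=0$, this has probability at most $e^{-a/(8\theta)}=e^{-5L}$. At most $2L$ values of $i$ occur, so

$$\Pr[\tau_j\le t_1]\le2Le^{-5L}.\tag{6}$$

*The arrivals cover $T$.* Let $U$ be the set of indices with at least one arrival. If $j\notin U$, then $w_j(t_1)=1-\tau_j\wedge t_1$. Optional stopping gives

$$\Pr[j\in T\setminus U]\le\mathbb E\big[(1-\tau_j\wedge t_1)\,G_{jj}(t_1)\big]\le e^{-L}H_{jj}+\mathbb E\big[1_{\tau_j\le t_1}(1-\tau_j)\,b(\tau_j)\big].$$

We have $sb(t)\le2q_0(1+a)$ and $L\ge\log 8$. Summing over $j$ and using (6),

$$\Pr[T\not\subseteq U]\le\frac\delta4+\delta L(1+40L)e^{-4L}\le\frac\delta2.$$

*Counting the arrivals.* The total number of arrivals is Poisson with mean

$$m=n\int_0^{t_1}b\,dt\le d\,(1+4\sqrt a+aL).$$

It exceeds $m+\sqrt{2mL}+L$ with probability at most $e^{-L}\le\delta/4$. Since $\beta\ge1$, this threshold is at most $l$.

If $|U|\le l$, complete $U$ to a set $S$ of size $l$ uniformly at random. Otherwise let $S$ be a uniform $l$-subset of $U$. The law of $U$ is invariant under permutations, so $S$ is uniform. ∎

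The bound does not depend on $n$ or on the condition number of $K$. By (1) and (2), it implies $K-K^\infty\preceq F_\Lambda+\delta K$. The next result shows that kurtosis is the right parameter, matrix by matrix.

**Theorem 3.** *Consider a sequence of matrices whose scores all equal $d/n$, with $d\to\infty$ and $d/n\to0$. Suppose that, for some $l=(1+o(1))d$, there are couplings with $\Pr[T\subseteq S]\to1$. Then $\beta=o(d)$.*

*Proof.* Let $q_0=d/n$. If the conclusion fails, then along a subsequence there are a fixed $\theta>0$ and vectors $y=H^{1/2}v$ with $\|v\|=1$ and $\|y\|_4^4\ge\theta q_0$.

Let $J=\{k:y_k^2\ge\theta q_0/2\}$, so that $q_0|J|\le2/\theta$. The indices outside $J$ contribute at most $\theta q_0/2$ to $\|y\|_4^4$. Since $y_k^2\le q_0$, we get $\|H_{J,J}\|\ge\sum_{k\in J}y_k^2\ge\theta/2$. Now (2) and the inequality $1-x\le e^{-x-x^2/2}$ give

$$\Pr[T\cap J=\emptyset]\le e^{-q_0|J|-\theta^2/8}.$$

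On the other hand, $\Pr[S\cap J=\emptyset]=e^{-q_0|J|}+o(1)$, because $l/n$ and $|J|/n$ tend to zero. Therefore $\Pr[T\not\subseteq S]\ge e^{-2/\theta}(1-e^{-\theta^2/8})-o(1)$, a contradiction. ∎

### 2.2 The sandwich

**Theorem 4.** *Let $0<\varepsilon,\delta\le1/2$ and $L=\log(4n/\delta)$. Suppose that $(1+\varepsilon)q\le H_{ii}\le2q$ and $|H_{ij}|\le\mu q$ for all $i\ne j$, where*

$$q+1/l\le\mu\le c\,\varepsilon^3/L^3.$$

*Then $S$ and $T$ can be coupled so that $S\subseteq T$ with probability at least $1-\delta$.*

*Proof.* Reveal each element of $T$ at an independent uniform time in $[0,1]$. Let $s=1-t$, and suppose that the set revealed by time $t$ is $A$. Given the past, $T\setminus A$ equals $A'$ with probability proportional to $s^{|A'|}\det(R_A)_{A',A'}$, and its elements have uniform times in $(t,1]$. So the process $N_j$ that records the revealing of $j$ has intensity $G_{jj}$, where

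$$G=R_A(I+sR_A)^{-1}.$$

This matrix is the limit of $G(w)$ with $w=s$ outside $A$ and $w\to\infty$ on $A$. Hence $G\preceq H/s$, and the rows of revealed indices vanish. Between jumps $dG/dt=G^2$. When $k$ is revealed, $G$ decreases by $Ge_ke_k^\top G/G_{kk}$.

*The intensities stay nearly constant.* Let $t_1=1-\varepsilon/4$ and $\eta=\varepsilon/(C_0L)$, with $C_0$ a large constant. Let $\sigma$ be the first time at which $|G_{ij}-H_{ij}|\ge\eta q$ for some unrevealed $i$ and $j$, possibly equal. If $c$ is small, then $\mu\le\eta/36$. So before $\sigma$, unrevealed indices $i\ne k$ satisfy

$$q\le G_{kk}\le3q,\qquad|G_{ik}|\le2\eta q.$$

Fix $i$ and $j$. Stop at $\sigma\wedge t_1$, or earlier if one of them is revealed. While both are unrevealed,

$$G_{ij}(t)-H_{ij}=X_t+\int_0^t\sum_{k\in\{i,j\}}G_{ik}G_{kj}\,du,\qquad X_t=-\sum_{k\notin\{i,j\}}\int_0^t\frac{G_{ik}G_{kj}}{G_{kk}}\,(dN_k-G_{kk}\,du),$$

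where revealed indices $k$ contribute zero. The first integral has absolute value at most $18q^2\le\eta q/2$. The jumps of $X$ have absolute value at most $4\eta^2q$. By Cauchy–Schwarz and Lemma 1,

$$\langle X\rangle_{t_1}\le\frac1q\int_0^{t_1}\frac{10\mu q\,(3q)^2}{(1-u)^2}\,du\le\frac{360\,\mu q^2}{\varepsilon}.$$

Theorem 1(a), applied to $X$ and $-X$, gives

$$\Pr\big[\sup_t|X_t|\ge\eta q/2\big]\le2\exp\Big(-c'\min\Big\{\frac{\eta^2\varepsilon}{\mu},\frac1\eta\Big\}\Big)\le2e^{-3L}.$$

Here $c'$ is absolute, and we choose first $C_0$ large and then $c$ small. A union bound over $i$ and $j$ yields $\Pr[\sigma\le t_1]\le\delta/2$.

*Thinning.* Let $r=(1+7\varepsilon/8)q$. Before $\sigma$, every unrevealed index has intensity at least $r$. Grow a set $U$ by the following rules.

- Up to time $\sigma$, an index $j$ that is being revealed joins $U$ with probability $r/G_{jj}(t-)$.
- Up to time $\sigma$, an already revealed index outside $U$ joins at rate $r$.
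- After time $\sigma$, every index outside $U$ joins at rate $r$.

Each index outside $U$ then joins with intensity exactly $r$, and no two join simultaneously. The entry times are therefore independent exponential variables. At time $t_1$, the indices belong to $U$ independently, each with probability $1-e^{-rt_1}\ge(1+\varepsilon/4)q$.

Since $l\ge1/\mu$, Chernoff's bound gives $|U|\ge l$ with probability at least $1-\delta/2$. If $\sigma>t_1$, then $U\subseteq T$. Finally, obtain $S$ from $U$ as in the proof of Theorem 2. ∎

**Corollary 1.** *Let $0<\varepsilon,\delta\le1/4$. Suppose that all scores equal $d/n$ and that*

$$\frac dn+\frac1d+\frac nd\max_{i\ne j}|H_{ij}|\le\frac{c\,\varepsilon^3}{\log^3(4n/\delta)}.$$

*Then there are uniform samples $S^-$ and $S^+$, of sizes $\lfloor(1-\varepsilon)d\rfloor$ and $\lceil(1+\varepsilon)d\rceil$, such that*

$$\Pr[S^-\subseteq T\subseteq S^+]\ge1-2\delta.$$

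*For $p$ independent such triples, with probability at least $1-2p\delta$, all nonnegative mixture weights $\pi_r$ simultaneously satisfy*

$$\sum_r\pi_rR_{S_r^+}\preceq\sum_r\pi_rR_{T_r}\preceq\sum_r\pi_rR_{S_r^-}.$$

*Proof.* Apply Theorem 2 with Lemma 1(b), and apply Theorem 4. Take $S^-$ and $S^+$ conditionally independent given $T$, and use (1). ∎

The weights may depend on the data. For instance, the error of the best convex mixture is sandwiched in every unitarily invariant norm.

### 2.3 Error of the ensemble

Normalize $\Lambda$ to $I$ as before. Put $H_w=wK(I+wK)^{-1}$ for scalar $w$, and $L=\log(4n(1+\|K\|))$. For $0<\gamma\le1$ and $0<\varepsilon\le c\gamma^2$, we call $\Lambda$ *regular* if the following conditions hold.

- **(R1)** $|H_{ii}-q|\le\varepsilon q$ for all $i$.
- **(R2)** $|(H^2)_{ii}-(1-\gamma)q|\le\varepsilon q$ for all $i$.
- **(R3)** $\mu:=q+\frac1l+\frac1q\max_{1/2\le w\le2}\max_{i\ne j}|(H_w)_{ij}|\le c\,\varepsilon^3/L^3$.

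For positive definite $K$, (R1) can always be arranged by the choice of $\Lambda$. The number $\gamma$ is approximately $1-\operatorname{tr}H^2/\operatorname{tr}H$. The lower bound on $(H^2)_{ii}$ in (R2) is used only in part (c) below.

**Theorem 5.** *Let $\Lambda$ be regular.*

*(a) The limit satisfies $(1-C\varepsilon/\gamma)F_\Lambda\preceq K-K^\infty\preceq(1+C\varepsilon/\gamma)F_\Lambda$.*

*(b) If $p\ge L^2/\gamma$, then with probability at least $1-1/n$,*

$$(1-\eta)F_\Lambda\preceq K-K^{ens}\preceq(1+\eta)F_\Lambda,\qquad\eta=C\Big(\frac\varepsilon\gamma+\frac L{\sqrt{\gamma p}}\Big).\tag{7}$$

*(c) For every $p\ge1$,*

$$\frac1l\,\mathbb E\big\|\Lambda^{-1/2}(K-K^{ens})\Lambda^{-1/2}\big\|_F^2=(1-\gamma)\Big(1+\frac{1-\gamma}{\gamma p}\Big)+O\Big(\frac{L\sqrt\varepsilon}{\gamma^2}\Big).\tag{8}$$

*Proof.* Take $\Lambda=I$ and $\delta=e^{-4L}$. Since $K\preceq(1+\|K\|)H$ and $\varepsilon\ge1/l$, we have $\delta K\preceq\varepsilon H$.

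Let $K'\preceq K$ be SPSD. Suppose that, for some $\Lambda'$, its marginal kernel has scores at most $2q$ and off-diagonal entries at most $\mu q$ in absolute value. Let $F'=K'-K'(K'+\Lambda')^{-1}K'$. Theorems 2 and 4, together with Lemma 1(b), (1) and (2), give

$$\begin{aligned}\mathbb ER_S(K')&\preceq F'+\varepsilon H&&\text{if all its scores are at most }(1-\varepsilon)q,\\ \mathbb ER_S(K')&\succeq F'-\varepsilon H&&\text{if all its scores are at least }(1+\varepsilon)q.\end{aligned}\tag{9}$$

(a) For $0\le u\le1/2$, a comparison of eigenvalues shows that

$$H+\tfrac u2(H-H^2)\preceq H_{1+u}\preceq(1+u)H,\qquad H_{1-u}\preceq H-u(H-H^2).\tag{10}$$

By (R1) and (R2), $(H-H^2)_{ii}\ge\gamma q/2$. Take $u=8\varepsilon/\gamma$, and apply (9) to $K'=K$ and $\Lambda'=I/(1\mp u)$. The matrices $F'$ are $H_{1-u}/(1-u)\preceq H/(1-u)$ and $H_{1+u}/(1+u)\succeq H/(1+u)$. This proves (a).

(b) We first bound a single expert:

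$$\Pr\big[R_S\preceq(CL/\gamma)H\big]\ge1-4\delta.\tag{11}$$

By (10), the scores of $K/2$ are at most $(1-\gamma/5)q$. Run the weight process of Theorem 2 for $K/2$ with $d=(1-\gamma/5)l$. Stop it at $s=c_1\gamma/L$, where $c_1$ is a small constant. By Lemma 1(b) and (R3), its parameter satisfies $a\le C\mu L\le s$, so $b\le4q$.

By (6) and the Poisson tail bound, with probability at least $1-2\delta$ every index is still active and the set $U$ of arrivals has size at most $(1-\gamma/6)l$. Work on this event. Write $R_U/2=Y^\top Y$, with columns $y_j$, and put

$$G_1=Y^\top(I+sYY^\top)^{-1}Y.$$

This is the current matrix $G$ with the weights on $U$ raised to infinity. Hence $G_1\preceq H/s$ and $(G_1)_{jj}\le4q$.

Let $U'$ contain each index independently with probability $q'=\gamma q/12$. Then $|U'|\le\gamma l/6$ except with probability $\delta$. The vectors $z_j=\sqrt s\,(I+sYY^\top)^{-1/2}y_j$ satisfy $\|z_j\|^2\le4sq$ and $\sum_jz_jz_j^\top\preceq I$. Apply Theorem 1(b) to $\sum_j(1_{j\in U'}/q'-1)z_jz_j^\top$ with $\rho=v=48c_1/L$ and $x=1/2$. Except with probability $\delta$,

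$$I+\frac s{q'}\sum_{j\in U'}y_jy_j^\top\succeq\frac12\,(I+sYY^\top).$$

The inverse of the left side dominates the projection onto the orthogonal complement of $\{y_j:j\in U'\}$. Thus $R_{U\cup U'}/2\preceq2G_1\preceq2H/s$. The law of $U\cup U'$ is permutation invariant, so completing it to a uniform set $S$ proves (11).

Now let $Z_r=H^{-1/2}R_{S_r}H^{-1/2}$, acting on the range of $K$. Split $Z_r$ according to whether $\|Z_r\|\le CL/\gamma$. The large part has expected norm at most $4\delta(1+\|K\|)$. By Markov's inequality, the average of the large parts has norm at most $\varepsilon$, except with probability $1/(2n)$. To the centered average of the small parts, apply Theorem 1(b) with $\rho,v=O(L/(\gamma p))$. Its norm is $O(L/\sqrt{\gamma p})$, except with probability $1/(2n)$. Together with (a), this proves (7).

(c) By independence,

$$\mathbb E\|K-K^{ens}\|_F^2=\Big(1-\frac1p\Big)\|\mathbb ER_S\|_F^2+\frac1p\,\mathbb E\operatorname{tr}R_S^2.\tag{12}$$

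Part (a) gives $\|\mathbb ER_S\|_F^2=l\,(1-\gamma+O(\varepsilon/\gamma))$ and $\mathbb E\operatorname{tr}R_S=l\,(1+O(\varepsilon/\gamma))$.

To find the last term of (12), let $s=\gamma\sqrt\varepsilon$ and $K'=K(I+sK)^{-1}$. Gaussian conditioning can be carried out in any order, so

$$R_S(K')=R_S(I+sR_S)^{-1}.$$

For the same reason, the choice $\Lambda'=I/(w-s)$ gives $F'=H_w/w$, with marginal kernel $(1-s/w)H_w$.

Let $w=1+u$ with $0\le u\le2\sqrt\varepsilon$. Then $0\preceq F'-H+uH^2\preceq u^2H$. By (R1) and (R2),

$$F'_{ii}=q\,(1-u(1-\gamma)+O(\varepsilon)),\qquad(w-s)F'_{ii}=q\,(1+u\gamma-s+O(\varepsilon)),$$

with absolute implied constants. So the two lines of (9) apply with $u=\sqrt\varepsilon\mp C\varepsilon/\gamma$, and

$$\mathbb E\operatorname{tr}R_S(I+sR_S)^{-1}=l\,\big(1-(1-\gamma)\sqrt\varepsilon+O(\varepsilon/\gamma)\big).$$

Subtracting this from $\mathbb E\operatorname{tr}R_S$ and dividing by $s$ gives

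$$\mathbb E\operatorname{tr}R_S^2(I+sR_S)^{-1}=l\Big(\frac{1-\gamma}\gamma+O\Big(\frac{\sqrt\varepsilon}{\gamma^2}\Big)\Big).$$

On the event in (11), removing the factor $(I+sR_S)^{-1}$ multiplies the trace by $1+O(L\sqrt\varepsilon)$. The complementary event contributes at most $4\delta n\|K\|^2\le1$. Substituting in (12) proves (8). ∎

Formula (8) accounts for the saturation. When $\gamma$ is bounded away from 0 and 1, averaging can multiply the squared error of one expert by $\gamma$, to leading order, and by nothing smaller. With $p$ experts, a fraction $1-1/p$ of the available reduction has already been achieved. For example, if $\Lambda=\lambda I$ is regular and the eigenvalues of $K$ are proportional to $j^{-\alpha}$ with $\alpha>1$, then $\gamma\to1/\alpha$ as $l$ and $n/l$ grow. The total gain in root mean square Frobenius error is then $\sqrt\alpha$.

### 2.4 Corrected ensemble

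**Theorem 6.** *Let $\Lambda$ be regular, and suppose that (7) holds with $\varepsilon\le\eta\le1/4$. Then*

$$\|\Lambda^{-1/2}(K-K^{cor})\Lambda^{-1/2}\|\le3\sqrt\eta,$$

*whereas $\|\Lambda^{-1/2}(K-K^{ens})\Lambda^{-1/2}\|\ge(1-\eta)(1-\gamma-2\varepsilon)$.*

*Proof.* Take $\Lambda=I$. The second claim follows from (7) and $\|H\|\ge\operatorname{tr}H^2/\operatorname{tr}H$.

Let $M=K^{ens}$ and $M_0=K-H=K^2(I+K)^{-1}$. A scalar computation gives $\psi(M_0)=H$, so $K=M_0+\psi(M_0)$. By (7) and (R1), $\|M-M_0\|\le\eta$ and $\|\hat\Lambda-I\|\le3\eta$.

We have $\psi(x)=\int\frac x{x+y}\,d\omega(y)$, where $\omega$ is the Marchenko–Pastur law on $[0,4]$. Thus $\psi$ is operator monotone and subadditive, and $\psi(x)\le\min\{1,\sqrt x\}$. It follows that

$$\psi(M)\preceq\psi(M_0+\eta I)\preceq\psi(M_0)+\sqrt\eta\,I.$$

By symmetry, $\|\psi(M)-\psi(M_0)\|\le\sqrt\eta$.

The correction term in (3) equals $\int(yM^{-1}+\hat\Lambda^{-1})^{-1}d\omega(y)$, extended by continuity to singular $M$. This expression increases in both $M$ and $\hat\Lambda$, and it is jointly homogeneous of degree one. It therefore lies between $(1-3\eta)\psi(M)$ and $(1+3\eta)\psi(M)$. The three errors add up to at most $\eta+\sqrt\eta+3\eta\le3\sqrt\eta$. ∎

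## 3 Examples

### 3.1 Inner-product kernels

Consider first an SPSD polynomial kernel $k(\langle x,y\rangle)$ of degree $m$ on the whole cube $\{\pm1\}^D$, with $\Lambda=\lambda I$. The scores are equal by symmetry, and Bonami's inequality [18] gives $\beta\le9^m$. For fixed $m$ and $\delta$, Theorem 2 needs only $d+O(\sqrt{d\log d})$ columns, where $d=\operatorname{tr}H$.

On high-dimensional spheres, the stronger conditions of Sect. 2.3 can be verified for all inner-product kernels at once.

**Proposition 1.** *Let $k(\langle x,y\rangle)$ be a continuous SPSD kernel on the unit sphere of $\mathbb R^D$, $D\ge3$, with more than $l$ nonzero eigenvalues $\sigma_j$ under the uniform measure. Define $\lambda$ and $\gamma$ by*

$$\sum_j\frac{\sigma_j}{\sigma_j+\lambda}=l,\qquad\sum_j\frac{\sigma_j^2}{(\sigma_j+\lambda)^2}=(1-\gamma)l.$$

*Let $K$ be the kernel matrix of $n\ge Cl\log(2n)$ independent uniform points, and let $\Lambda=n\lambda I$. With probability at least $1-2/n$, (R1) and (R2) hold for all $\varepsilon\ge C\sqrt{q\log n}$, and*

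$$\mu\le C\Big(\sqrt{\frac{\log n}D}+\sqrt{q\log n}+\frac1l\Big).$$

*Proof.* Let $\phi$ be the feature map and $\Sigma=\mathbb E\,\phi\phi^\top$. Put

$$B=\Sigma(\Sigma+\lambda I)^{-1},\qquad\xi_i=(\Sigma+\lambda I)^{-1/2}\phi(x_i),\qquad\Delta=\frac1n\sum_i\xi_i\xi_i^\top-B.$$

Rotation invariance gives $\|\xi_i\|^2=l$ and $\xi_i^\top B\xi_i=(1-\gamma)l$. Apply Theorem 1(b) with $\rho=q$ and $V=q(B+ee^\top)$ for a unit vector $e$, passing to the limit from finite-dimensional compressions. This gives $\|\Delta\|\le C\sqrt{q\log n}$ with probability at least $1-1/n$.

With $B_w=B+(I-B)/w\succeq I/2$, we have

$$n(H_w)_{ij}=\xi_i^\top(B_w+\Delta)^{-1}\xi_j,\qquad n(H^2)_{ii}=\xi_i^\top(I+\Delta)^{-1}(B+\Delta)(I+\Delta)^{-1}\xi_i.$$

Setting $\Delta=0$ changes each expression by $O(l\|\Delta\|)$. This proves (R1) and (R2).

By the addition theorem, $\xi_i^\top B_w^{-1}\xi_j=\sum_mc_mQ_m(\langle x_i,x_j\rangle)$. Here the $Q_m$ are the Gegenbauer polynomials normalized by $Q_m(1)=1$, and $c_m\ge0$, $c_0\le1$, $\sum_mc_m\le2l$. Laplace's formula states that $Q_m(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^m$, where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{D-1}$. The base has modulus at most 1, so

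$$|Q_m(t)|\le\sqrt{t^2+1/(D-1)}\qquad\text{for all }m\ge1.$$

Finally, $\max_{i\ne j}|\langle x_i,x_j\rangle|\le C\sqrt{\log(n)/D}$ with probability at least $1-1/n$. ∎

Suppose that $\gamma$ is bounded below and that $k(1)/\lambda$ is at most polynomial in $n$. Then the terms involving $\varepsilon$ in Theorems 5 and 6 tend to zero once $D$, $l$ and $n/l$ exceed a fixed power of $\log n$. The kernel may be Gaussian or Laplacian, for example, and it may change with $n$.

### 3.2 Block matrices

*The terms in Theorem 2.* Let $P$ project onto the $m$ coordinate functions on $\{\pm1\}^m$, with every point repeated $N$ times. Let $K$ be block diagonal with $k$ copies of $NP$, and let $N\to\infty$. Then $d=km$, and $\beta\le3k$ by Khintchine's inequality.

In the limit, $T$ has exactly $m$ elements in each block, and the block counts of $S$ are multinomial. By negative dependence, every coupling satisfies

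$$\Pr[T\subseteq S]\le\Pr[\operatorname{Bin}(l,1/k)\ge m]^k.$$

For large $k$, standard lower bounds on binomial tails give $\Pr[\operatorname{Bin}(l,1/k)<m]\ge k^{-1/2}$ whenever

$$l\le d+c\sqrt{dk\log k}+ck\log k.$$

Covering then fails with probability tending to one. Thus, for fixed $\delta$, the excess $l-d$ in Theorem 2 has the optimal order whenever $d^{\Omega(1)}\le\beta\le d/\log^3d$. For larger $\beta$ it is off by at most one logarithm.

*The pairwise condition in Theorem 4.* Duplicating every data point and doubling $\Lambda$ leaves $\beta$ unchanged. Now $T$ never contains both copies of a point, while $S$ almost always does for some point once $l^2\gg n$. So kurtosis alone cannot give $S\subseteq T$.

*Condition (R3).* Let $K$ consist of $2l$ equal all-ones diagonal blocks, and let $\Lambda=\frac n{2l}I$. Then (R1) and (R2) hold exactly with $\gamma=1/2$, and $F_\Lambda=K/2$. However, $K-K^\infty=(e^{-1/2}+o(1))K$ as $l$ and $n/l$ grow. So Theorem 5 needs some delocalization.

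## 4 Summary and Open Questions

We determined, up to logarithmic factors in the kurtosis, when a determinantal sample fits inside a uniform sample of asymptotically the same size. Under pairwise incoherence we also proved the reverse inclusion. For regular matrices these couplings answer the questions of [13] to leading order. The limiting error is $F_\Lambda$, it is approached along the curve (8), and the correction (3) leaves only a vanishing fraction of it.

Three limitations remain. We do not know whether $\beta L^2$ can be replaced by $\beta L$ in Theorem 2. For a fixed matrix and fixed $l$, the bound of Theorem 6 tends to $O(\sqrt{\varepsilon/\gamma})$ as $p$ grows, and not to zero. Finally, the analysis does not cover rank-truncated experts, and it gives no exact error formula for localized matrices.

## 5 Bibliographical and Historical Remarks

The identity $\mathbb ER_T=H$ is due to Mutný, Dereziński and Krause [16] and to Dereziński, Khanna and Mahoney [6]. Schreurs, Fanuel and Suykens [19] studied ensembles of determinantal experts and their implicit regularization. For uniform sampling, Bach [2] identified $n\max_iH_{ii}$ as the quantity that governs the number of columns, up to constant and logarithmic factors.

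The closest precedents of Theorem 2 come from fast determinantal sampling. Intermediate sampling [5] draws a determinantal sample from an independent pool of quadratic size. Anari, Liu and Vuong [1] use a Markov chain with pools of nearly linear size. Barthelmé, Tremblay and Amblard [3] show that $O(d\log d)$ independent leverage score samples contain a projection determinantal sample. Dereziński and Yang [8] use a coupling with polylogarithmic oversampling to analyze linear solvers. For averaged Nyström approximations, Garg and Dereziński [10] prove a one-sided bound on the expected projection, with a factor $1/2$ and polylogarithmic oversampling. None of these works reaches oversampling $1+o(1)$ or gives the reverse inclusion.

Ridge formulas for expected projections are known for sub-Gaussian sketches below the stable rank [7], and asymptotically for sketches with independent entries [14]. The factor $1/\gamma$ in (8) is familiar from risk formulas for kernel regression, which are proved in [15] under concentration assumptions on the features. A diagonal self-consistent equation for row sampling appears in [17], in a regime with logarithmic oversampling. Theorem 5 concerns a fixed matrix sampled at the critical size.

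The proofs use measure-valued martingales in the spirit of the localization schemes of Chen and Eldan [4]. The revealing process in Theorem 4 is a form of their negative-fields localization. The process in Theorem 2 instead uses finite weight increases, chosen so that arrivals are uniform and the scores have only downward jumps. The idea of sandwiching a dependent model between two independent ones comes from the work of Kim and Vu [11] on random regular graphs.
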